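# Sharp Tail Thresholds for Paraconvex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the tails of the measurement vectors may be in robust phase retrieval with the power-$p$ loss, $1<p\le2$. The entries are independent copies of a symmetric, atomless variable $X$ of unit variance. Let the number of measurements be a sufficiently large multiple of the dimension $n$. With exact data, each fixed signal is with high probability the only stationary point in a ball of dimension-free radius if and only if $\mathbb P(|X|>t)=o(t^{-4p/(p+1)})$. The loss has a dimension-free paraconvexity modulus, and tolerates a constant fraction of adversarial outliers, if and only if $\mathbb P(|X|>t)=o(t^{-2p})$. These exponents are $8/3$ and $4$ for the classical weakly convex loss, and both tend to $2$ as $p\downarrow1$. For power-law tails we also find the critical sample sizes, and we show that below the first threshold the subgradient flow misses a flat signal from a random warm start. Under the second condition, restarted stochastic subgradient and prox-linear methods, started near the signal, reach accuracy $\epsilon$ in $O(n\log^3(1/\epsilon))$ steps with probability at least $2/3$.

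## 1 Introduction

Phase retrieval asks for a signal $x^*\in\mathbb R^n$, up to sign, given vectors $a_1,\dots,a_m$ and measurements $b_i\approx\langle a_i,x^*\rangle^2$. We study the formulation

$$
\min_{x\in\mathbb R^n}F(x):=\frac1m\sum_{i=1}^m\big||\langle a_i,x\rangle|^p-y_i\big|,\qquad y_i=\operatorname{sign}(b_i)|b_i|^{p/2}.\tag{PR}
$$

For $p=2$ this is the standard test problem of weakly convex optimization [2, 3, 4]. Huynh and Huynh [1] extended stochastic model-based methods to paraconvex functions and proposed (PR) with $p<2$ for heavy-tailed data. Their evidence for this proposal is numerical, with Student-distributed entries. This leaves two questions. When does the weakly convex loss fail, and which exponents $p$ repair it?

**Contributions and organization of the paper.** We answer both questions for independent, symmetric, atomless entries of unit variance. The table summarizes the results, which hold with probability tending to one. Its last column concerns tails $\mathbb P(|X|>t)\asymp t^{-\kappa}$ with $\kappa>2$ below the corresponding threshold.

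| Property | Holds at large linear sample size iff | Critical sample size below the threshold |
|---|---|---|
| With exact data, no other stationary point near a fixed signal | $\mathbb P(\lvert X\rvert>t)=o(t^{-4p/(p+1)})$ | $n^{\frac{2p-\kappa(p-1)}{2(\kappa-p)}}$ for a flat signal |
| Bounded paraconvexity modulus, and recovery under outliers | $\mathbb P(\lvert X\rvert>t)=o(t^{-2p})$ | $n^{\frac p{\kappa-p}}$ |

Consider the Student law with $2.5$ degrees of freedom used in [1]. The critical sample sizes of the weakly convex loss are $n^{3/2}$ and $n^4$. They become linear when $p<5/3$ and $p<5/4$, respectively.

The first exponent has a simple origin. Suppose that $x^*_j=n^{-1/2}$ and that the entry $a_{ij}$ is very large. Reversing the sign of $x_j^*$ almost preserves the $i$th measurement and costs about $n^{-1/2}$ in the others. Undoing the reversal requires crossing a ridge of height about $|a_{ij}|^pn^{-p/2}/m$. For $m\asymp n$, the largest entry makes the ridge higher than the cost when $\kappa<4p/(p+1)$. We prove that nothing else creates nearby stationary points, even when the paraconvexity modulus diverges.

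Section 2 collects the tools. Section 3 treats exact data and gives the critical sample size for every signal. Section 4 shows that the same threshold decides whether the subgradient flow succeeds from a random warm start. Section 5 proves that bounded paraconvexity and robustness to outliers are equivalent. Section 6 analyzes the methods of [1] in that regime.

**Related works.** Eldar and Mendelson [5] proved stability of phase retrieval under subgaussian and small-ball assumptions. Duchi and Ruan [3] and Davis, Drusvyatskiy and Paquette [4] combined sharp growth with weak convexity to obtain local convergence for $p=2$. Rahimi et al. [6] developed the corresponding theory for paraconvex functions with an error bound.

For $p=2$, these arguments need a bounded sample covariance matrix, which requires essentially four moments [7]. They therefore cannot reach the exponent $8/3$. Heavy-tailed noise is studied in [8, 9], and the loss with $p=1$ is studied for Gaussian vectors in [10]. We know of no earlier necessary and sufficient tail condition for (PR).

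Our proofs use the small-ball method [11] and Tikhomirov's covariance estimate [12]. Separating the rows that change sign is familiar from amplitude-based methods [13]. Breakdown caused by one long row is the classical leverage effect in regression [14]. The restart argument of Section 6 is that of Davis, Drusvyatskiy and Charisopoulos [15].

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** Fix $p\in(1,2]$ and a symmetric, atomless random variable $X$ with $\mathbb EX^2=1$.

1. The entries $a_{ij}$ are independent copies of $X$.
2. The number $m=m(n)$ is bounded by a polynomial in $n$, and $m\ge\delta_0n$ for a sufficiently large constant $\delta_0$.

The constant $\delta_0$ depends only on $p$ and the law of $X$, and we enlarge it finitely many times. No constant depends on $n$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$", and $a$ for a generic row.

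We say that $X$ has *tail index* $\kappa$ if $ct^{-\kappa}\le\mathbb P(|X|>t)\le Ct^{-\kappa}$ for all $t\ge1$. By homogeneity we take $\|x^*\|=1$. The *flat signal* is $n^{-1/2}(1,\dots,1)$. We write

$$
\beta_i=\langle a_i,x^*\rangle,\qquad z_i=\langle a_i,x\rangle,\qquad d_-(x)=\min_\pm\|x\pm x^*\|,\qquad d_+(x)=\max_\pm\|x\pm x^*\|.
$$

Note that $d_+\ge1$, and that $d_-(x)=\|x-x^*\|$ when $\|x-x^*\|\le1$. The data are *exact* if $y_i=|\beta_i|^p$ for all $i$. In that case we denote the loss by $F_0$. A local minimizer is *spurious* if it is not global.

### 2.1 The power-$p$ loss

A function $F$ is *$(\rho,p)$-paraconvex* if, for all $x,x'$ and $t\in[0,1]$,

$$
F(tx+(1-t)x')\le tF(x)+(1-t)F(x')+\tfrac\rho p\,t(1-t)\|x-x'\|^p.
$$

The loss in (PR) is a convex function of a $C^1$ map. Its usual subdifferentials therefore coincide, and they consist of the vectors

$$
g=\frac pm\sum_i\omega_i|z_i|^{p-1}\operatorname{sign}(z_i)\,a_i,\qquad \omega_i\in\partial|\cdot|\,(|z_i|^p-y_i).\tag{1}
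$$

**Fact 2.2.** For real $z,\beta,u$,

$$
\tfrac12\min_\pm|z\pm\beta|\,\max_\pm|z\pm\beta|^{p-1}\le\big||z|^p-|\beta|^p\big|\le2|z-\beta|\,|z+\beta|^{p-1},\tag{2}
$$

$$
\big||z+u|^p-|z|^p-p|z|^{p-1}\operatorname{sign}(z)u\big|\le2|u|^p.\tag{3}
$$

Inequality (2) follows from $(A-B)A^{p-1}\le A^p-B^p\le p(A-B)A^{p-1}$ for $A\ge B\ge0$. Inequality (3) holds because the derivative of $|\cdot|^p$ is $(p-1)$-Hölder with constant $p2^{2-p}$.

### 2.2 Probabilistic tools

We use symmetrization, the contraction principle, the Efron–Stein inequality and the uniform law for VC classes in their standard forms [16].

**Lemma 2.3.** Uniformly over $n$ and unit vectors $e$, one has $\mathbb P(|\langle a,e\rangle|\le s)\to0$ as $s\downarrow0$. Moreover, the variables $\langle a,e\rangle^2$ are uniformly integrable.

*Proof.* Take $s_l\downarrow0$ and unit vectors $e_l$. After passing to a subsequence, either $\|e_l\|_\infty\to0$ or $\|e_l\|_\infty\ge\alpha>0$. In the first case Lindeberg's theorem shows that the probability tends to zero. In the second case, conditioning on the other coordinates bounds it by $\sup_t\mathbb P(|X-t|\le s_l/\alpha)$, which tends to zero because $X$ is atomless.

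For the second claim, truncate the entries at a level $K$. This writes $\langle a,e\rangle$ as the sum of a variable with fourth moment at most $3K^4$ and a variable with second moment $\mathbb E[X^2;|X|>K]$. ∎

Slabs in $\mathbb R^n$ have VC dimension $O(n)$. Hence the event

$$
\mathcal V:\quad\sup_{e,t}\Big|\tfrac1m\#\{i:|\langle a_i,e\rangle|\le t\}-\mathbb P(|\langle a,e\rangle|\le t)\Big|\le C_0\sqrt{n/m}
$$

holds w.h.p., for an absolute constant $C_0$. Given $\eta>0$, Lemma 2.3 and Chebyshev's inequality provide $s(\eta)\in(0,1)$ with the following property. If $\delta_0$ is large enough, then on $\mathcal V$ every unit vector $e$ satisfies

$$
s(\eta)\le|\langle a_i,e\rangle|\le1/s(\eta)\quad\text{for all but }\eta m\text{ rows}.\tag{4}
$$

Put $s_0=s(1/8)$ and $\mu=s_0^2/4$. Apply (4) to the directions of $x-x^*$ and $x+x^*$, and then use (2). On $\mathcal V$ we obtain, for all $x$ and all signals,

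$$
F_0(x)\ge\mu\,d_-(x)\,d_+(x)^{p-1}.\tag{5}
$$

**Fact 2.4.** Let

$$
\psi_s(R)=\mathbb E\min\{1,|X/R|^s\}=sR^{-s}\int_0^Rt^{s-1}\mathbb P(|X|>t)\,dt.
$$

If $\mathbb P(|X|>t)=O(t^{-\kappa})$ and $\kappa<s$, then $\psi_s(R)=O(R^{-\kappa})$. The same implication holds with $o$ in place of $O$. For $\kappa=s$ the bound is $O(R^{-\kappa}\log R)$.

**Theorem 2.5 (Tikhomirov [12]).** Let $\xi_1,\dots,\xi_m$, with $m\ge2n$, be i.i.d. centered vectors in $\mathbb R^n$ with identity covariance. Suppose that $\mathbb E|\langle\xi_1,e\rangle|^q\le B$ for all unit $e$, where $q>2$. With probability at least $1-1/n$,

$$
\Big\|\frac1m\sum_i\xi_i\xi_i^\top-I\Big\|\le C_{q,B}\Big(\frac{\max_i\|\xi_i\|^2}m+\Big(\frac nm\Big)^{1-2/q}\log^4\frac mn+\Big(\frac nm\Big)^{1-2/\min(q,4)}\Big).
$$

## 3 Stationary points for exact measurements

### 3.1 A sufficient condition

For a unit vector $w$, define

$$
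\Theta_p(w)=m\sum_j\mathbb E\min\Big\{1,\frac{|w_j|^{2p-2}|X|^{2p}}{m^2}\Big\},\qquad \Lambda_{p,\kappa}(w)=m^{1-\kappa/p}\sum_j|w_j|^{\kappa(p-1)/p}.
$$

For $\kappa<2p$, Fact 2.4 gives, uniformly in $w$,

$$
\mathbb P(|X|>t)=O(t^{-\kappa})\ \Longrightarrow\ \Theta_p(w)=O(\Lambda_{p,\kappa}(w)),\tag{6}
$$

and likewise with $o$ in place of $O$.

Let $\tau(M)$ be the supremum of $\mathbb E(|\langle a,w\rangle|^{p-1}|\langle a,e\rangle|-M)_+$ over $n$ and unit vectors $w,e$. Then $\tau(0)\le1$. By Lemma 2.3, $\tau(M)\to0$ as $M\to\infty$.

The next lemma replaces a bound on the paraconvexity modulus. It needs fewer moments because the direction $w$ is fixed.

**Lemma 3.1.** Let $w=w_n$ be deterministic unit vectors with $\Theta_p(w)\to0$. For every $M\ge0$ and $\epsilon>0$, w.h.p.

$$
W:=\sup_{\|e\|=1}\frac1m\sum_i\big(|\langle a_i,w\rangle|^{p-1}|\langle a_i,e\rangle|-M\big)_+\le\tau(M)+3\sqrt{n/m}+\epsilon .
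$$

*Proof.* Put $Y_i=|\langle a_i,w\rangle|^{p-1}a_i$. Splitting off the $j$th term of $\langle a_1,w\rangle$ gives $\min\{\|Y_1\|^2,m^2\}\le2U+2V$, where

$$
U=\sum_ja_{1j}^2\,|\langle a_1,w\rangle-a_{1j}w_j|^{2p-2},\qquad V=\sum_j\min\{m^2,|w_j|^{2p-2}|a_{1j}|^{2p}\}.
$$

By independence, $\mathbb EU\le n$. Also $\mathbb EV=m\Theta_p(w)$.

Each summand of $U$ is a product of independent variables from uniformly integrable families. Thus $U/n$ is uniformly integrable. For fixed $\alpha\in(0,1)$, it follows that

$$
m\,\mathbb P(\|Y_1\|>\alpha m)\le\frac{4n}{\alpha^2m}\,\mathbb E\Big[\frac Un;\ \frac Un>\frac{\alpha^2m^2}{4n}\Big]+\frac{4\Theta_p(w)}{\alpha^2}\longrightarrow0.
$$

So w.h.p. $W$ equals the variable $\widetilde W$ obtained by replacing $Y_i$ with $\widetilde Y_i=Y_i\mathbf 1\{\|Y_i\|\le\alpha m\}$. Symmetrization and contraction give

$$
\mathbb E\widetilde W\le\tau(M)+2\big(\mathbb E\|\widetilde Y_1\|^2/m\big)^{1/2}\le\tau(M)+3\sqrt{n/m}+o(1).
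$$

The variable $\widetilde W$ is a supremum of sums of terms in $[0,\alpha]$. Deleting one row lowers it by at most $\alpha$, and these decrements sum to at most $\widetilde W$. The Efron–Stein inequality therefore gives $\operatorname{Var}\widetilde W\le\alpha\,\mathbb E\widetilde W$. Apply Chebyshev's inequality, let $n\to\infty$, and then let $\alpha\downarrow0$. ∎

**Proposition 3.2.** There is a constant $r>0$ with the following property. If the deterministic signals satisfy $\Theta_p(x^*)\to0$, then w.h.p.

$$
\langle g,x-x^*\rangle\ge\mu\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\le r\text{ and }g\in\partial F_0(x).\tag{7}
$$

In particular, $x^*$ is the only stationary point in this ball.

*Proof.* Choose $M\ge1$ and $\delta_0$ so that Lemma 3.1, with $w=x^*$, gives $W\le\mu/8$ w.h.p. Put $\eta=\mu/(16M)$ and $r=\frac12\min\{s_0^2,s(\eta)^2\}$. We work on $\mathcal V\cap\{W\le\mu/8\}$.

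Let $v=x-x^*\ne0$ and $u_i=\langle a_i,v\rangle$. By (1), $\langle g,v\rangle$ is the average of the numbers $\chi_i=p\omega_i|z_i|^{p-1}\operatorname{sign}(z_i)u_i$.

**Case 1: $|u_i|<|\beta_i|$.** Here $z_i$ and $\beta_i$ have the same sign, so $\chi_i=p|z_i|^{p-1}|u_i|\ge0$. By (4), at least $3m/4$ rows satisfy

$$
|\beta_i|\ge s_0,\qquad s_0\|v\|\le|u_i|\le\|v\|/s_0\le s_0/2.
$$

These rows belong to Case 1. Together they contribute at least $\frac32\mu\|v\|$ to the average.

**Case 2: $|u_i|\ge|\beta_i|$.** Since $r<s(\eta)^2$, (4) shows that there are at most $2\eta m$ such rows. If $|z_i|>|\beta_i|$, then $\chi_i\ge0$. Otherwise $\chi_i\ge-2|\beta_i|^{p-1}|u_i|$. The contribution of these rows is therefore at least

$$
-2\|v\|(2\eta M+W)\ge-\tfrac12\mu\|v\|.
$$

Adding the two contributions gives (7). ∎

### 3.2 Construction of spurious minimizers

Given thresholds $t_j\in(0,\infty]$, call an entry *large* if $|a_{ij}|>t_j$. A *$k$-scan* inspects the entries in lexicographic order. It skips rows and columns in which it has already found a large entry, and it stops after finding $k$ of them.

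Condition on the positions and values of the entries found. Every other entry is then either unconditioned or conditioned not to be large. Those entries remain independent and symmetric, with variance at most one.

**Lemma 3.3.** Suppose that a $k$-scan finds a set $\mathcal M$ of $k$ positions. The signal may depend on the outcome of the scan. For $(i,j)\in\mathcal M$ put $H_i=|a_{ij}x_j^*|$, and let

$$
H=\min_iH_i,\qquad\Delta=\sum_{(i,j)\in\mathcal M}\Big(|x_j^*|+\frac{H_i^{p-1}}m\Big).
$$

Assume that $H\ge1$, $L\ge1$ and $L\Delta<\min\{\mu,H^p/(4m)\}$. Then there is an event of conditional probability at least $1-36/L-12k/H^2$ with the following property. On its intersection with $\mathcal V$, the loss $F_0$ has at least $2^{k-1}$ spurious local minimizers within distance $L\Delta/\mu$ of $x^*$.

*Proof.* For $S\subseteq\mathcal M$, obtain $x^S$ from $x^*$ by reversing the coordinates in the columns of $S$. By (2) and Cauchy–Schwarz, a row outside $\mathcal M$ has conditional expected loss at most $4\|x^S-x^*\|$ at $x^S$.

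For $(i,j)\in\mathcal M$, write $\langle a_i,x^S\rangle=a_{ij}x_j^S+R_i^S$. The conditional second moment of $R_i^S$ is at most one. With $Z=|R_i^S|+|R_i^\emptyset|$, the loss of this row is at most $2Z(H_i+Z)^{p-1}$, whose conditional mean is at most $12H_i^{p-1}$. Hence $F_0(x^S)$ has conditional mean at most $12\Delta$.

Call $S$ *good* if $F_0(x^S)\le L\Delta$ and $|R_i^S|\le H/2$ for all rows of $\mathcal M$. Each $S$ fails to be good with probability at most $\pi=12/L+4k/H^2$. By Markov's inequality, with probability at least $1-3\pi$ the empty set is good and more than half of all subsets are good. In that case $|\beta_i|\ge H/2$ on the rows of $\mathcal M$. Moreover, distinct good sets give distinct sign patterns of $\langle a_i,x^S\rangle$ on those rows.

Fix a nonempty good $S$, and let $\hat x$ minimize $F_0$ over the compact set

$$
\big\{x:\ \|x-x^*\|\le1,\ \ \langle a_i,x\rangle\langle a_i,x^S\rangle\ge0\ \text{ for all rows of }\mathcal M\big\}.
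$$

This set contains $x^S$, because $\|x^S-x^*\|\le2\Delta<1$. Thus $F_0(\hat x)\le L\Delta$, and (5) gives $\|\hat x-x^*\|\le L\Delta/\mu<1$.

If $\langle a_i,\hat x\rangle=0$ for a row of $\mathcal M$, then $F_0(\hat x)\ge|\beta_i|^p/m\ge H^p/(4m)$, which is impossible. So $\hat x$ is an interior point, hence a local minimizer of $F_0$. Its sign pattern distinguishes it from $x^*$ and from the minimizers obtained for other good sets. By (5), it is spurious. ∎

For a deterministic signal, a union bound gives

$$
\mathbb P\Big(\max_{i,j}|a_{ij}x_j^*|>\sqrt m\Big)\le\mathbb E[X^2;|X|>\sqrt m]\to0.
$$

Outside this event, $H_i^{p-1}/m\le m^{-1/2}$. For the flat signal we then have

$$
\Delta\le2k/\sqrt n.\tag{8}
$$

### 3.3 The threshold

**Theorem 3.4.** Under Assumption 2.1, let $m=\lceil\delta n\rceil$ with fixed $\delta\ge\delta_0$. The following are equivalent.

1. $t^{4p/(p+1)}\,\mathbb P(|X|>t)\to0$ as $t\to\infty$.
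2. For every deterministic sequence of unit signals, (7) holds w.h.p.
3. For the flat signal and every $C>0$, w.h.p. $F_0$ has no spurious local minimizer within distance $C/\sqrt n$ of $x^*$.

*Proof.* Put $\kappa=4p/(p+1)$, which is less than $2p$. Hölder's inequality gives

$$
\Lambda_{p,\kappa}(x^*)\le(n/m)^{(3-p)/(p+1)}\le1 .
$$

Thus statement 1 implies statement 2, by (6) and Proposition 3.2. Clearly statement 2 implies statement 3.

Suppose that statement 1 fails. Choose $t\to\infty$ along a sequence on which $t^\kappa\mathbb P(|X|>t)\ge c>0$. Let $n$ be the largest integer with $2000\,\delta n^{(p+1)/2}\le t^p$. Then $n^2\asymp t^\kappa$, so $mn\,\mathbb P(|X|>t)$ is bounded away from zero. The same is true of the probability that a $1$-scan with threshold $t$ succeeds.

On success, $H^p/(4m)\ge250/\sqrt n$ and $H\to\infty$. By (8), Lemma 3.3 applies with $L=100$. With probability bounded away from zero, it gives a spurious minimizer within distance $200/(\mu\sqrt n)$. So statement 3 fails. ∎

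For power-law tails, the same tools give the critical sample size of each signal.

**Theorem 3.5.** Under Assumption 2.1, let $X$ have tail index $\kappa\in(2,2p)$. For a deterministic sequence of unit signals, put

$$
m_*=\Big(\sum_j|x_j^*|^{\kappa(p-1)/p}\Big)^{p/(\kappa-p)}.
$$

1. If $m/m_*\to\infty$, then (7) holds w.h.p.
2. If $m/m_*\to0$, then w.h.p. $F_0$ has a spurious local minimizer at distance $o(1)$ from $x^*$.
3. Suppose that the signal is flat, $m=\lceil\delta n\rceil$ and $\kappa<4p/(p+1)$. For some $\theta>0$, w.h.p. there are at least $2^{n^\theta}$ such minimizers.

*Proof.* Write $\Lambda=\Lambda_{p,\kappa}(x^*)=(m_*/m)^{(\kappa-p)/p}$. Part 1 follows from (6) and Proposition 3.2.

For part 2, let $L\to\infty$ sufficiently slowly. If $1/m\le|x_j^*|\le L^{-2}$, define $t_j$ by $t_j^p|x_j^*|^{p-1}=L^4m$. Otherwise put $t_j=\infty$. At most $L^4$ coordinates exceed $L^{-2}$ in modulus. The expected number of large entries is therefore at least

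$$
cL^{-4\kappa/p}\big(\Lambda-nm^{1-\kappa}-L^4m^{1-\kappa/p}\big)\longrightarrow\infty .
$$

So a $1$-scan succeeds w.h.p. The entry found satisfies $H^p\ge L^4m|x_j^*|\ge L^4$, hence $H\ge L^2$. Consequently, w.h.p.,

$$
L\Delta\le\frac{2H^p}{Lm}\qquad\text{and}\qquad L\Delta\le\frac1L+\frac L{\sqrt m}\to0.
$$

Lemma 3.3 proves part 2.

For part 3, take $k=L=\lceil n^\theta\rceil+1$, and define a common threshold $t$ by $(t/\sqrt n)^p=9k^2m/\sqrt n$. A scan that fails has inspected at least $(m-k)(n-k)$ entries. For sufficiently small $\theta<1/4$,

$$
(m-k)(n-k)\,\mathbb P(|X|>t)\asymp n^{2-\kappa(p+1)/(2p)}k^{-2\kappa/p}\gg k.
$$

So the scan succeeds w.h.p. By (8), $L\Delta\le2k^2/\sqrt n$, which tends to zero and is less than $H^p/(4m)$. Also $k/H^2\to0$. Apply Lemma 3.3. ∎

**Remark 3.6.** For $p=2$, the exponent $8/3$ cannot be lowered by replacing the absolute value in (PR) with another Lipschitz convex function $h\ge0$ that vanishes only at zero. The new loss is at most a constant times $F_0$. Its ridge has height at least $c|\beta_i|^p/m$ when $|\beta_i|\ge1$. By (2) and (4), it is bounded away from zero on each sphere $\|x-x^*\|=r'$ of fixed radius $r'\le1$. After enlarging the constant $2000$, the proof of Theorem 3.4 gives a spurious minimizer inside that sphere.

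## 4 The subgradient flow from a random warm start

Spurious minimizers would matter little if typical trajectories avoided them. We now consider the *subgradient flow*, that is, the absolutely continuous solutions of $\dot x\in-\partial F_0(x)$. Since $F_0$ is Clarke regular, it is nonincreasing along these trajectories [17].

**Theorem 4.1.** Under Assumption 2.1, let $X$ have tail index $\kappa>2$, let $m=\lceil\delta n\rceil$, and let $x^*$ be flat. Fix $r_0\in(0,r)$, with $r$ from Proposition 3.2. Start at $x_0=x^*+r_0\zeta/\sqrt n$, where $\zeta\sim N(0,I)$ is independent of the data.

1. If $\kappa>4p/(p+1)$, then w.h.p. every trajectory reaches $x^*$ by time $r/\mu$.
2. If $\kappa<4p/(p+1)$, then w.h.p. every trajectory satisfies $d_-(x)\ge1/(2\sqrt n)$ at all times.

*Proof.* W.h.p. $\|x_0-x^*\|\le r$. In the first case, Theorem 3.4 gives (7), so $\|x-x^*\|$ decreases at speed at least $\mu$ until it vanishes.

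For the second case, put $J_\pm=\{j:\pm x_{0,j}\ge n^{-1/2}\}$. W.h.p. both sets have at least $cn$ elements and $\|x_0\|\le2$. Fix such an $x_0$. Since $\mathbb EF_0(x_0)\le5$, w.h.p. $F_0(x_0)\le\log n$. By (5), all trajectories then stay in a ball of radius $O(\log n)$.

*Choice of two rows.* Let $t=n^{2/\kappa}/\log n$, so that $t/\sqrt n\to\infty$. Say that row $i$ has *type $\pm$* if there is $j\in J_\pm$ such that $|a_{ij}|>t$ and

$$
\|a_i'\|\le4\sqrt n,\qquad|\langle a_i',x^*\rangle|\le4,\qquad|\langle a_i',x_0\rangle|\le8,
$$

where $a_i'$ is the row with its $j$th entry set to zero. Each of these three conditions fails with probability at most $1/16$. For large $n$, the events belonging to different $j$ are disjoint. The number of rows of each type is therefore binomial, with mean $\lambda_\pm\ge c'n^2t^{-\kappa}\to\infty$.

Condition on a row $i$ of either type, and put $e=a_i/\|a_i\|$. Hölder's inequality gives

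$$
\sum_j|e_j|^{\kappa/2}\le1+n^{1-\kappa/4}(4\sqrt n/t)^{\kappa/2}=O\big((\log n)^{\kappa/2}\big).
$$

Since $2<\kappa<4$, (6) yields $\Theta_2(e)\to0$, uniformly over such rows. Apply Lemma 3.1 to the other $m-1$ rows, with exponent $2$, $w=e$ and $M=0$. Together with Chebyshev's inequality for $\frac1m\sum_{l\ne i}|\langle a_l,e\rangle|$, it shows that

$$
\frac1m\sum_{l\ne i}\big(1+|\langle a_l,x\rangle|\big)|\langle a_l,e\rangle|\le2+5\|x\|\qquad\text{for all }x,\tag{9}
$$

except with conditional probability $o(1)$, uniformly in the row. The expected number of rows of type $\pm$ that violate (9) is thus $o(\lambda_\pm)$. Hence w.h.p. some row of each type satisfies (9).

*These rows never change sign.* Take such a row, and put $H_i=|a_{ij}|/\sqrt n$. Then $|\beta_i|\ge H_i-4$, and initially $|z_i|\ge H_i-8$. If $H_i/4\le|z_i|\le H_i/2$, then $\omega_i=-1$ in (1). In that region, (9) gives, at almost every time,

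$$
\operatorname{sign}(z_i)\,\dot z_i\ge p\|a_i\|\Big(\frac{(H_i/4)^{p-1}\|a_i\|}m-2-5\|x\|\Big).
$$

The first term in parentheses is at least $c\,n^{2p/\kappa-(p+1)/2}(\log n)^{-p}$, and the exponent of $n$ is positive. The other terms are $O(\log n)$. So $|z_i|$ increases throughout this region. It never falls below $H_i/2$, and $z_i$ keeps its sign.

For the row of type $-$, the signs of $z_i$ and $\beta_i$ are opposite. Therefore

$$
\|x-x^*\|\ge\frac{|z_i-\beta_i|}{\|a_i\|}\ge\frac{H_i}{2|a_{ij}|}=\frac1{2\sqrt n}.
$$

The row of type $+$ gives the same bound for $\|x+x^*\|$. ∎

## 5 Paraconvexity and corrupted measurements

The data $b$ are now arbitrary, and both the data and the signal may depend on the rows. We measure the corruption by

$$
\mathcal E_\eta=\min_{|O|\le\eta m}\frac1m\sum_{i\notin O}\big|y_i-|\beta_i|^p\big|.
$$

This quantity vanishes when at most $\eta m$ measurements are wrong. The relevant tail parameter is

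$$
\vartheta=\frac1m\sup_{\sqrt{2n}\le R\le m^{1/p}}R^{2p}\,\mathbb P(\|a\|>R).
$$

**Lemma 5.1.** If $\mathbb P(|X|>t)=o(t^{-2p})$, then $\vartheta\to0$. If $X$ has tail index $\kappa\in(2,2p)$, then $\vartheta=O(nm^{1-\kappa/p})$.

*Proof.* Let $R^2\ge2n$ and $Z_j=(a_{1j}/R)^2\mathbf 1\{|a_{1j}|\le R\}$. Then $\sum_j\mathbb EZ_j\le1/2$. If $\|a_1\|>R$, either some entry exceeds $R$ in modulus or $\sum_j(Z_j-\mathbb EZ_j)>1/2$. Markov's inequality for the fourth moment gives

$$
\mathbb P(\|a\|>R)\le C\big(n\psi_8(R)+n^2\psi_4(R)^2\big).
$$

Suppose that the tail of $X$ is $O(t^{-\kappa})$ with $2<\kappa\le4$. By Fact 2.4, the second term is at most $CnR^{-\kappa}\cdot R^{2-\kappa}\log^2R=o(nR^{-\kappa})$. The first term is $O(nR^{-\kappa})$, and it is $o(nR^{-\kappa})$ if the tail is $o(t^{-\kappa})$. Both claims follow. ∎

**Lemma 5.2.** Suppose that $\mathbb E|X|^q<\infty$ for some $q>2$ and that $\vartheta\to0$. There is a constant $\eta>0$ such that w.h.p., for all unit $e$ and all $|O|\le\eta m$, the numbers $u_i=\langle a_i,e\rangle$ satisfy

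$$
\frac1m\sum_i|u_i|^p\le2,\qquad\frac1m\sum_{i\in O}|u_i|^p\le\frac\mu8,\qquad\frac1m\sum_i|u_i|^{2p-2}\|a_i\|^2\le2m.\tag{10}
$$

*Proof.* Put $\epsilon=\mu/8$. For $R\ge\sqrt{2n}$, the vector $a\mathbf 1\{\|a\|\le R\}$ is centered. By symmetry and the law of large numbers, its covariance is $\sigma^2I$ with $\sigma^2\in[1/2,1]$ for large $n$. Its marginals have bounded $q$th moments, by Khintchine's inequality. For large $\delta_0$, Theorem 2.5 therefore gives

$$
\sup_{\|e\|=1}\sum_{\|a_i\|\le R}u_i^2\le(1+\epsilon/16)m+C_1R^2\tag{11}
$$

with probability at least $1-1/n$.

Choose $\alpha\in(0,1]$ with $C_1\alpha^2\le\epsilon/16$, and take $\delta_0\ge2/\alpha^2$. Put $R_l=2^l\alpha\sqrt m$. W.h.p. (11) holds at all the $O(\log n)$ radii $R_l\le2m^{1/p}$. Call a row *light* if its norm is at most $R_0$, and *heavy* otherwise.

*Light rows.* By (11), they satisfy $\sum u_i^2\le(1+\epsilon/8)m$. By Jensen's inequality, they contribute at most $9/8$ to the first average in (10) and at most $9m/8$ to the third.

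By Lemma 2.3, choose $M$ with $\mathbb E\min\{\langle a,e\rangle^2,M\}\ge1-\epsilon/8$ for all unit $e$. For large $\delta_0$, integrating the inequality that defines $\mathcal V$ gives

$$
\frac1m\sum_i\min\{u_i^2,M\}\ge1-\epsilon/4 .
$$

Put $\eta=\epsilon/(16M+8)$. Since $\mathbb P(\|a\|^2>2n)\to0$, w.h.p. at most $\eta m$ rows are heavy. The light rows outside $O$ then satisfy $\sum u_i^2\ge(1-\epsilon/4-2\eta M)m$. Using $|u|^p\le1+u^2$, we see that the light rows in $O$ contribute at most

$$
\eta+3\epsilon/8+2\eta M=\epsilon/2
$$

to the second average.

*Heavy rows.* If $p=2$, their expected number is at most $\vartheta/\alpha^4$, so w.h.p. there are none. Let $p<2$. With probability at least $1-\vartheta$, no row has norm above $m^{1/p}$.

For $R_l\le m^{1/p}$, let $N_l$ count the rows with $R_l<\|a_i\|\le R_{l+1}$, and put $D_l=N_l^{1-p/2}R_l^p$. On these rows, (11) gives $\sum u_i^2\le CR_l^2$. By Hölder's inequality, they satisfy

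$$
\sum|u_i|^p\le CD_l,\qquad\sum|u_i|^{2p-2}\|a_i\|^2\le CD_l^2 .
$$

Since $\mathbb EN_l\le\vartheta m^2R_l^{-2p}$, Jensen's inequality gives

$$
\mathbb E\sum_lD_l\le\vartheta^{1-p/2}m^{2-p}\sum_lR_l^{p(p-1)}\le C\vartheta^{1-p/2}m=o(m).
$$

So w.h.p. the heavy rows contribute $o(1)$, $o(1)$ and $o(m)$ to the three averages. ∎

**Proposition 5.3.** Suppose that $\mathcal V$ and (10) hold, and put $r_1=(\mu/16)^{1/(p-1)}$. For every unit signal and all data $b$, the loss $F$ is $(9,p)$-paraconvex, and

$$
F(x)-F(x^*)\ge\tfrac\mu2\,d_-(x)-2\mathcal E_\eta\qquad\text{for all }x.\tag{12}
$$

Every global minimizer, and every stationary point within distance $r_1$ of $x^*$, satisfies $d_-(x)\le8\mathcal E_\eta/\mu$.

*Proof.* By (1), (3) and (10),

$$
F(x')\ge F(x)+\langle g,x'-x\rangle-4\|x'-x\|^p\qquad\text{for all }g\in\partial F(x).\tag{13}
$$

Apply (13) from an interior point of a segment to its two endpoints, and average. Since $t^{p-1}+(1-t)^{p-1}\le2^{2-p}$, this gives paraconvexity with modulus $4p2^{2-p}\le9$.

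Let $O$ attain $\mathcal E_\eta$. The triangle inequality gives

$$
F(x)-F(x^*)\ge F_0(x)-\frac2m\sum_{i\in O}\big||z_i|^p-|\beta_i|^p\big|-2\mathcal E_\eta .
$$

Choose the sign of $x^*$ so that $d_-(x)=\|x-x^*\|$. By (2), Hölder's inequality and (10), the middle term has size at most $\frac\mu2d_-d_+^{p-1}$. Now (5) gives (12), and hence the claim about global minimizers.

If $x$ is stationary and $\|x-x^*\|\le r_1$, then (13) gives

$$
F(x)-F(x^*)\le4\|x-x^*\|^p\le\tfrac\mu4\|x-x^*\|.
$$

Comparing with (12) finishes the proof. ∎

Say that (PR) *breaks down* at $x^*$ if, for every $D$, one exact measurement can be altered so that all global minimizers satisfy $d_-(x)>D$.

**Lemma 5.4.** Suppose that a $1$-scan finds an entry with $|a_{ij}|^p\ge Km$. Then there are data for which $F$ is not $(\rho,p)$-paraconvex for any $\rho<K$. Moreover, (PR) breaks down at any given deterministic signal with conditional probability at least $1-16/K$.

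*Proof.* Let $e_j$ be the $j$th coordinate vector. If all $y_l$ are sufficiently large, then

$$
F(0)-\tfrac12\big(F(e_j)+F(-e_j)\big)=\frac1m\sum_l|a_{lj}|^p\ge K.
$$

For a $(\rho,p)$-paraconvex function, the left side is at most $\rho$.

Next, condition also on row $i$. Choose $e=\pm a_i/\|a_i\|$ with $\beta_i\langle a_i,e\rangle\ge0$. The variable

$$
Z=\frac1m\sum_{l\ne i}\big(|\beta_l|+|\langle a_l,e\rangle|\big)^p
$$

has conditional mean at most $4$. So $Z<K/4$ with probability at least $1-16/K$.

For $D\ge1$, replace $y_i$ by $(|\beta_i|+D\|a_i\|)^p$. Then $F(x^*+De)\le D^pZ$. If $d_-(x)\le D/2$, row $i$ alone gives $F(x)\ge(D\|a_i\|/2)^p/m\ge D^pK/4$. When $Z<K/4$, no such $x$ is a global minimizer. ∎

**Theorem 5.5.** Under Assumption 2.1, let $m=\lceil\delta n\rceil$ with fixed $\delta\ge\delta_0$. The following are equivalent.

1. $t^{2p}\,\mathbb P(|X|>t)\to0$ as $t\to\infty$.
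2. For some constant $\rho$, w.h.p. $F$ is $(\rho,p)$-paraconvex for all data.
3. For some constants $\eta,C>0$, w.h.p. every global minimizer satisfies $d_-(x)\le C\mathcal E_\eta$, for all unit signals and all data.
4. For some constant $r'\in(0,1]$, w.h.p. $F_0$ has no spurious local minimizer within distance $r'$ of $x^*$, for all unit signals simultaneously.

*Proof.* Statement 1 gives a finite moment of some order $q>2$. It implies the other statements by Lemmas 5.1 and 5.2 and Proposition 5.3.

Suppose that statement 1 fails, and fix $K$. Choose $t\to\infty$ with $t^{2p}\mathbb P(|X|>t)\ge c>0$, and let $n$ be the largest integer with $2K\delta n\le t^p$. Then $mn\,\mathbb P(|X|>t)$ is bounded away from zero. With probability bounded away from zero, a $1$-scan with threshold $t$ therefore finds an entry with $|a_{ij}|^p\ge Km$. Since $K$ is arbitrary, Lemma 5.4 rules out statements 2 and 3.

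To rule out statement 4, fix $\alpha>0$ with $200\alpha<\mu r'$. Then take $K$ with $\alpha^pK/4>200\alpha$. After the scan, choose a unit signal with $x_j^*=\alpha$. Finite variance gives $\max_{i,j}|a_{ij}|\le m$ w.h.p., so $\Delta\le2\alpha$. Also $H^p\ge\alpha^pKm\to\infty$. Lemma 3.3 with $L=100$ gives a spurious minimizer within distance $r'$, with probability bounded away from zero. ∎

**Corollary 5.6.** Under Assumption 2.1, let $X$ have tail index $\kappa\in(2,2p)$.

1. If $m/n^{p/(\kappa-p)}\to\infty$, the conclusions of Proposition 5.3 hold w.h.p.
2. If $m/n^{p/(\kappa-p)}\to0$, the worst paraconvexity modulus over all data tends to infinity in probability. For every deterministic sequence of signals, (PR) breaks down w.h.p.

*Proof.* In the first case, Lemma 5.1 gives $\vartheta\to0$, so Lemma 5.2 applies. In the second case, for each fixed $K$,

$$
mn\,\mathbb P(|X|^p>Km)\ge cK^{-\kappa/p}nm^{1-\kappa/p}\to\infty .
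$$

Apply Lemma 5.4 and let $K\to\infty$. ∎

**Remark 5.7.** The noise model of [1] is $b_i=\beta_i^2+\sigma\zeta_i$, with i.i.d. heavy-tailed $\zeta_i$. Fix the signal and the noise law. For a small constant $s$, w.h.p. all but $\eta m$ rows satisfy $|\beta_i|\ge s$ and $|\zeta_i|\le1/s$. For $\sigma\le s^3/2$, the mean value theorem then gives $\mathcal E_\eta=O(\sigma)$. Proposition 5.3 thus yields error $O(\sigma)$ with no moment assumption on the noise.

## 6 Stochastic model-based methods

Put $c_i(x)=|\langle a_i,x\rangle|^p-y_i$. The stochastic subgradient and prox-linear methods use the respective models

$$
f_x(x',i)=|c_i(x)|+\omega_i\langle\nabla c_i(x),x'-x\rangle,\qquad f_x(x',i)=\big|c_i(x)+\langle\nabla c_i(x),x'-x\rangle\big|,
$$

with $\omega_i$ as in (1). Let $G^2=32m$.

**Algorithm 1** (restarted stochastic model-based method)

*Input:* a point $\bar x_0$, a number $N$ of stages, and $T=\lceil(48GN/\mu)^2\rceil$.

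For $k=0,\dots,N-1$:

1. Set $\varrho_k=2^{-k}r_1/4$, $\gamma_k=\varrho_k/(G\sqrt T)$ and $x_0=\bar x_k$.
2. For $t=0,\dots,T-1$, draw $i_t$ uniformly from $\{1,\dots,m\}$, and let $x_{t+1}$ minimize $f_{x_t}(\cdot,i_t)+\|\cdot-x_t\|^2/(2\gamma_k)$.
3. Draw $\bar x_{k+1}$ uniformly from $x_0,\dots,x_{T-1}$.

*Return* $\bar x_N$.

**Theorem 6.1.** Under Assumption 2.1, suppose that $\mathbb P(|X|>t)=o(t^{-2p})$. W.h.p. over the rows, the following holds for every unit signal and all data with at most $\eta m$ wrong measurements. If $\|\bar x_0-x^*\|\le r_1/4$, then Algorithm 1, with either model, satisfies

$$
\|\bar x_N-x^*\|\le2^{-N}r_1/4
$$

with probability at least $2/3$. It takes $O(mN^3)$ steps, each using one row.

*Proof.* By Lemmas 5.1 and 5.2, we may assume $\mathcal V$ and (10). Both models are convex and $\|\nabla c_i(x)\|$-Lipschitz. By (3), both satisfy

$$
f_x(x^*,i)\le|c_i(x^*)|+2|\langle a_i,x-x^*\rangle|^p .
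$$

Write $v_t=x_t-x^*$. Strong convexity of the subproblem gives

$$
\|v_{t+1}\|^2\le\|v_t\|^2-2\gamma_k\big(|c_{i_t}(x_t)|-f_{x_t}(x^*,i_t)\big)+\gamma_k^2\|\nabla c_{i_t}(x_t)\|^2 .
$$

Suppose that $\|v_t\|\le r_1$. By (10), the average of $\|\nabla c_i(x_t)\|^2$ is at most $G^2$. Since $\mathcal E_\eta=0$, (10) and (12) give, conditionally on the past,

$$
\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2-\tfrac12\mu\gamma_k\|v_t\|+\gamma_k^2G^2 .
$$

Assume that stage $k$ starts with $\|v_0\|\le\varrho_k$, and let $\nu$ be the first time at which $\|v_t\|>r_1$. Summing up to $\nu\wedge T$ gives

$$
\mathbb E\|v_{\nu\wedge T}\|^2+\tfrac12\mu\gamma_k\,\mathbb E\sum_{t<\nu\wedge T}\|v_t\|\le2\varrho_k^2 .
$$

Markov's inequality now yields

$$
\mathbb P(\nu\le T)\le\frac{4^{-k}}8,\qquad\mathbb P\big(\nu>T,\ \|\bar x_{k+1}-x^*\|>\varrho_k/2\big)\le\frac{8G}{\mu\sqrt T}\le\frac1{6N}.
$$

Over all stages, these failure probabilities sum to at most $1/3$. ∎

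## 7 Conclusion

For independent, symmetric, atomless entries of finite variance, two tail exponents govern (PR) at large linear sample size. The exponent $4p/(p+1)$ decides whether each fixed signal has a basin of constant radius that is free of other stationary points. The exponent $2p$ decides whether the loss is uniformly paraconvex and robust to outliers. For every tail index in $(2,4)$, one outlier breaks the weakly convex formulation, while a sufficiently small exponent $p>1$ tolerates a constant fraction of outliers.

These results concern the unweighted loss, and they do not rule out other remedies such as downweighting long rows. The statements about stationary points and algorithms are local, and we do not provide an initialization. The spurious minimizers of Theorems 3.4 and 3.5 lie at distance $o(1)$ from the signal, so they obstruct exact recovery rather than approximate recovery. We leave open the distance of the farthest one, and whether discrete methods with large initial steps can escape them.

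## References

1. T. K. Huynh and V. N. Huynh. Stochastic model-based methods for minimizing paraconvex functions. arXiv:2609.35095, 2026.
2. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.
3. J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference* 8, 2019.
4. D. Davis, D. Drusvyatskiy and C. Paquette. The nonsmooth landscape of phase retrieval. *IMA J. Numer. Anal.* 40, 2020.
5. Y. C. Eldar and S. Mendelson. Phase retrieval: stability and recovery guarantees. *Appl. Comput. Harmon. Anal.* 36, 2014.
6. M. Rahimi, S. Ghaderi, Y. Moreau and M. Ahookhosh. Projected subgradient methods for paraconvex optimization: application to robust low-rank matrix recovery. arXiv:2501.00427.
7. J. W. Silverstein. On the weak limit of the largest eigenvalue of a large dimensional sample covariance matrix. *J. Multivariate Anal.* 30, 1989.
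8. S. Das and J. Batra. Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.
9. Robust phase retrieval with heavy-tailed noise. arXiv:2612.48858.
10. S. Kim and K. Lee. Robust phase retrieval by alternating minimization. Preprint, 2024.
11. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
12. K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.
13. H. Zhang, Y. Zhou, Y. Liang and Y. Chi. A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. *J. Mach. Learn. Res.* 18, 2017.
14. X. He, J. Jurečková, R. Koenker and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1990.
15. D. Davis, D. Drusvyatskiy and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. *Math. Program.* 207, 2024.
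16. S. Boucheron, G. Lug
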